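# Nearly Equidistant Latin Squares for Experiments with Quantitative-Sequence Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quantitative-sequence (QS) design specifies both the amounts of several components and the order in which they are applied. For $n$ runs and $n$ components, with $n+1$ prime, Xiao, Wang, Mandal and Deng constructed a QS-design whose $L_2$-distance efficiency tends to $1/\sqrt2$. A later construction guarantees $\sqrt{2/3}$ in the limit. We prove that, for every $n$, a level permutation of the cyclic Latin square has efficiency $1-O(n^{-3/2}\log^5n)$. The resulting QS-design minimizes the joint criterion $C_p$ up to a factor $1+O(n^{-3}\log^{10}n)$. For all large even $n$, its sequence part is pair-balanced, has maximin Hamming distance, and attains exactly the smallest average absolute correlation of any Latin square.

## 1 Introduction

The effect of a drug combination can depend on the doses and also on which drug is given first. Xiao et al. (2022) developed an active learning method for experiments of this kind. The method starts from a small design that should spread out the doses and balance the orders.

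Their algebraic construction has $n$ runs and $n$ components, where $n=p_r-1$ for an odd prime $p_r$. Both parts of the design are the good lattice point square $D_{glp}=(ij \bmod p_r)$. Their Theorem 2 shows that the sequence part is optimal for pair balance and Hamming distance. Their Theorem 3 and Corollary 3 show that the minimum $L_2$-distance of the quantitative part is a fraction $\sqrt{(n+2)/(2n)}$ of the standard upper bound. We call this fraction the *efficiency*. Table 1 compares the available guarantees with ours.

**Table 1.** Guarantees for $n$ runs and $n$ components.

| Design | Sizes $n$ | $L_2$ efficiency | Average absolute correlation of the sequence part |
|---|---|---|---|
| Xiao et al. (2022) | $p_r-1$ | $\sqrt{(n+2)/(2n)}$ | not considered |
| Wang, Liu and Xiao (2025) | $p_r-1$ and some other families | $\sqrt{2/3}-O(1/n)$ | $O(1/n)$ for $n=p_r-1$ |
| Random Latin hypercube | all | $1-O(\sqrt{\log n/n})$ | not applicable |
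| This paper | all | $1-O(n^{-3/2}\log^5n)$ | exactly $1/(n-1)$ for large even $n$ |

The paper makes three contributions. First, we show that $1,\dots,n$ can be arranged on a cycle so that all nontrivial periodic autocorrelations are nearly equal. Second, we use this arrangement to obtain nearly equidistant quantitative designs of every order, together with a matching lower bound on $C_p$. Third, because the error is of smaller order than $1/n$, the same arrangement gives sequence designs that are exactly optimal under the correlation criterion.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 describes their limitations. The proofs are in the Supplementary Materials.

## 2 Brief Literature Review

The closest work is Wang, Liu and Xiao (2025). Their quantitative designs build on Wang, Xiao and Xu (2018) and Yuan et al. (2025). These designs are asymptotically maximin in the $L_1$-distance and have the $L_2$ guarantee in Table 1. Wang, Liu and Xiao also assess sequence designs by their average absolute correlation. For various even $n<100$ they search numerically over level permutations of the square of Williams (1949). The values in their Table 7 agree with $1/(n-1)$, which Theorem 2 below establishes for all large even $n$.

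Outside the QS setting, orthogonality and rotation give maximin or asymptotically maximin $L_2$-distance designs of special sizes (Wang, Yang and Xu, 2018; Zhou, Yang and Liu, 2020; Wang and Sun, 2023). For general $n$, Hoeffding's inequality gives the rate for random designs in Table 1.

A more demanding benchmark is an orthogonal Latin hypercube with $n-1$ columns, if one exists. Its rows are equidistant, so appending any further column gives efficiency $1-(1+o(1))/(2n)$. Our designs exceed this benchmark. We know of no earlier infinite family of $n\times n$ Latin hypercubes with $L_2$ efficiency $1-o(1/n)$.

The proof borrows two ideas. One is to shape a sequence with flat spectrum by stationary phase, as in radar pulse design (Fowle, 1964) and in the theory of flat polynomials (Kahane, 1980). The other is to round by a random walk under linear constraints (Bansal, 2010; Lovett and Meka, 2015). Balister et al. (2020) also combine a structured starting point with discrepancy methods. Schreiber and Schmitz (1996) give a heuristic for prescribing both the values and the spectrum of a sequence.

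## 3 Optimal Initial Designs

### 3.1 Design Criteria

Following Xiao et al. (2022), write a QS-design as $D'=(X,O')$. Here $X$ is an $n\times n$ Latin hypercube design (LHD), so each column is a permutation of $1,\dots,n$. Each row of $O'$ lists the $n$ components in their order of application.

Let $d_{i,j}$ be the $L_2$-distance between rows $i$ and $j$ of $X$, and let $d(X)=\min_{i\neq j}d_{i,j}$. The average of $d_{i,j}^2$ is the same for every LHD, which gives
$$d(X)\le d_{upper}=n\sqrt{(n+1)/6}.$$
Let $h_{i,j}$ be the Hamming distance between rows of $O'$, and let $t_{i,j}$ count how often component $j$ immediately follows component $i$. The design $O'$ is *pair-balanced* if all $t_{i,j}$ are equal. For positive weights and $p>0$, the criteria to be minimized are
$$\nu_p=\Big(\sum_{i\ne j}\frac{\rho_1}{(t_{i,j}+1)^p}+\sum_{i<j}\frac{\rho_2}{(h_{i,j}+1)^p}\Big)^{1/p},\qquad 
C_p=\Big(\sum_{i<j}\frac1{(\rho_1'd_{i,j}+\rho_2'h_{i,j}+1)^p}\Big)^{1/p}.$$
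As in Wang, Liu and Xiao (2025), $r_{ave}(O')$ is the average absolute correlation between distinct columns of $O'$.

### 3.2 Level Permutation Method

Put $\delta_n=n^{-3/2}\log^5n$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$, some bijection $\pi:\mathbb Z_n\to\{1,\dots,n\}$ satisfies*
$$\Big|\sum_{j\in\mathbb Z_n}\big(\pi(j+t)-\pi(j)\big)^2-\frac{n^2(n+1)}6\Big|\le Cn^{3/2}\log^5n\qquad\text{for all }t\ne0.$$

For even $n$, let $g_1,\dots,g_n$ be an ordering of $\mathbb Z_n$ whose consecutive differences are distinct. Williams' ordering $0,1,-1,2,-2,\dots,n/2$ is one example. When $n=p_r-1$, one can also take $g_j$ to be the discrete logarithm of $j$. The designs below are then level permutations of $D_{glp}$.

**Theorem 2.** *Let $n$ be even and $O'=(\pi(i+g_j))$. Then:*

*(i) all $h_{i,j}=n$ and all $t_{i,j}=1$, and $O'$ minimizes $\nu_p$;*

*(ii) any two columns have correlation $-1/(n-1)+O(\delta_n)$;*

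*(iii) for all sufficiently large $n$, $r_{ave}(O')=1/(n-1)$, which is the minimum over all maximin Hamming distance designs.*

Part (i) is the classical property of Williams' construction. Parts (ii) and (iii) are new.

**Theorem 3.** *Let $n\ge2$, let $X$ be any row and column permutation of $(\pi(i+j))$, and let $O'$ be any Latin square of order $n$. Then:*

*(i) all $d_{i,j}=(1+O(\delta_n))\,d_{upper}$, and in particular $d(X)/d_{upper}\ge1-O(\delta_n)$;*

*(ii) $C_p(D')\le(1+O(\delta_n^2))\,C_p^*$, where the implied constant depends only on $p$ and*
$$C_p^*=\binom n2^{1/p}\big(\rho_1'd_{upper}+\rho_2'n+1\big)^{-1}$$
*is a lower bound on $C_p$ for every QS-design of this size.*

For fixed $p$ and weights, the proof also shows that the design built from $D_{glp}$ has $C_p\ge(1+c/n)C_p^*$ for some $c>0$ and all large $n$. Thus it does not minimize $C_p$, contrary to a remark following Corollary 3 of Xiao et al. (2022).

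Some error term in Theorem 3(i) is unavoidable.

**Proposition 1.** *If $n$ is even and an $n\times n$ LHD has $d(X)=d_{upper}$, then $(n+1)/3$ is a perfect square. In particular, $d_{upper}$ is not attained for any $n=p_r-1>2$.*

## 4 Discussion

A single relabeling of levels makes the cyclic construction nearly optimal in its quantitative part and, for large even $n$, exactly optimal in its sequence part. For odd composite $n$, Theorem 3 can be combined with the pair-balanced Latin squares of Higham (1998).

The results are asymptotic. The proof requires very large $n$ and is not intended as a practical algorithm. We make no claim about $L_1$-distances, and we do not prove that the exponent $3/2$ is best possible. The true order of the smallest error in Theorem 1 remains open.

## 5 Supplementary Materials

### 5.1 Proofs of the Design Properties

**Proof of Theorem 2.** (i) The array is a Latin square, so $h_{i,j}=n$. Each nonzero residue occurs once as $g_{j+1}-g_j$, so $t_{i,j}=1$. Every sequence design has $h_{i,j}\le n$ and $\sum t_{i,j}=n(n-1)$. Optimality therefore follows from convexity.

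(ii) Two columns are distinct cyclic shifts of $\pi$. By Theorem 1, their centered inner product is $-n(n+1)/12+O(n^3\delta_n)$. Each has centered squared norm $n(n^2-1)/12$.

(iii) The maximin Hamming distance designs are exactly the Latin squares. Their centered columns sum to zero, so their column correlations have average $-1/(n-1)$. Hence $r_{ave}\ge1/(n-1)$, with equality when no correlation is positive. By (ii), this holds for large $n$. ∎

**Proof of Theorem 3.** Part (i) restates Theorem 1. For (ii), put $u_{i,j}=d_{i,j}^2/d_{upper}^2$. These numbers have average 1 for every LHD. Since $h_{i,j}\le n$,
$$(C_p/C_p^*)^p\ge\binom n2^{-1}\sum_{i<j}\psi(u_{i,j}),\qquad\psi(u)=(\gamma\sqrt u+1-\gamma)^{-p},$$
where $\gamma=\rho_1'd_{upper}/(\rho_1'd_{upper}+\rho_2'n+1)$. Equality holds when $O'$ is a Latin square. The function $\psi$ is convex, which gives $C_p\ge C_p^*$. Taylor expansion at 1 gives the upper bound, because the linear terms sum to zero.

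For $D_{glp}$ with $n\geq4$, the $n$ pairs of rows $\{i,2i\}$ have $u_{i,j}=(n+2)/(2n)$. As $\gamma\to1$, each such term exceeds the tangent line of $\psi$ at 1 by a positive constant. This gives $C_p\ge(1+c/n)C_p^*$. ∎

**Proof of Proposition 1.** We use the determinant argument familiar from symmetric block designs. Let $Z$ be the centered design and $c=n^2(n+1)/12$. Equality forces equidistance, so $ZZ^T=c(I-\mathbf 1\mathbf 1^T/n)$. Hence $Z^TZ=c(I-vv^T)$ for a unit vector $v$. Its diagonal shows that $v_j^2=1/n$.

After changing the signs of some columns, $Z$ is a rational linear map of $\mathbf 1^\perp$ to itself that multiplies squared lengths by $c$. The square of its determinant is $c^{n-1}$. Since $n-1$ is odd, $c$ is a rational square, and the claim follows. ∎

### 5.2 Technical Details for Theorem 1

We first construct a real vector that has the required flat spectrum and whose coordinates are roughly uniformly distributed. Random walks then move its coordinates toward the exact levels, one scale at a time, while almost preserving flatness.

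The notation from here on is independent of Section 3. We may assume that $n$ is large. Write $L=\log n$ and $e(u)=\exp(2\pi\mathrm iu)$. Vectors are indexed by $\mathbb Z_n$. Implied constants are absolute, and all estimates are uniform over the scales.

#### 5.2.1 Autocorrelations

Let $\hat x(\xi)=n^{-1/2}\sum_jx_je(-j\xi/n)$ and $\Xi=\{1,\dots,\lfloor(n-1)/2\rfloor\}$. Let $\kappa_t$ be the average of $\cos(2\pi t\xi/n)$ over $\xi\in\Xi$, and put
$$q_t(x)=\sum_jx_jx_{j+t}-\kappa_t\|x\|_2^2=\langle x,\Lambda_tx\rangle .$$
The symmetric circulant matrix $\Lambda_t$ has eigenvalues $\cos(2\pi t\xi/n)-\kappa_t$. Its norm is at most 2 on both $\ell^2$ and $\ell^\infty$.

Given $x$, put $\theta_\xi=\arg\hat x(\xi)$, with $\arg0=0$, and define
$$\eta_\xi(j)=\sqrt{2/n}\,\sin(2\pi j\xi/n+\theta_\xi),\qquad s(j)=\frac2n\sum_{\xi\in\Xi}\cos(2\pi j\xi/n+2\theta_\xi).$$
The vectors $\eta_\xi$, $\xi\in\Xi$, are orthonormal eigenvectors of every $\Lambda_t$. They are orthogonal to $\mathbf 1$ and to $\Lambda_tx$. The projection $P=\sum_\xi\eta_\xi\eta_\xi^T$ satisfies
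$$2P_{ij}=\mathbf 1_{\{i=j\}}-s(i+j)+O(1/n),\qquad 1-2/n\le\|s\|_2^2\le1.\tag{1}$$

Call a covariance matrix $\Sigma$ *neutral at $x$* if its range lies in that of $P$ and $\eta_\xi^T\Sigma\eta_\xi$ does not depend on $\xi$. In that case
$$\Sigma\Lambda_tx=0,\qquad\operatorname{tr}(\Lambda_t\Sigma)=0.\tag{2}$$
By Itô's formula, a martingale with neutral covariance preserves every $q_t$.

#### 5.2.2 Levels

For a vector $x$ with sum zero, let $\varphi_x(y)=\sum_i(y-x_i)_+$. Let $\Pi(v)$ be the convex hull of the permutations of $v$. We use two standard facts.

- For vectors with sum zero, $x\in\Pi(v)$ if and only if $\varphi_x\le\varphi_v$. This is the Hardy–Littlewood–Pólya and Rado characterization of majorization (Marshall, Olkin and Arnold, 2011).
- Each edge of $\Pi(v)$ is parallel to a difference of two coordinate vectors. Hence at most $2m$ coordinates vary on a face of dimension $m$.

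Let $\ell$ be the vector of centered levels $j-(n+1)/2$, $1\le j\le n$. Form $z(b,U)$ from $\ell$ by replacing the $b$ smallest entries by $-n/2+b/2+U/b$, and the $b$ largest by the negative of this number. Write $d=n/2-|y|$ for the depth of $y$. For the parameters used below, direct summation gives
$$\begin{aligned}\varphi_\ell(y)&=ny_++d_+^2/2+O(1),\\ \varphi_{z(b,U)}(y)&=ny_++\big(d^2/2-(b-d)_+^2/2-U\big)_++O(1).\end{aligned}\tag{3}$$

Let $b_0$ be the power of two in $[nL^{-40},2nL^{-40})$. A *scale* is a power of two $b\in[L^4,b_0]$. At scale $b$, put
$$a=b/L,\qquad z_b=z(b,a^2),\qquad I_b=[-n/2+w,\ n/2-w],$$
where $w=6b$ if $b<b_0$, and $w=w_0:=b_0L^5$ if $b=b_0$.

Fix a sufficiently small absolute constant $\varepsilon>0$. A vector $x$ with sum zero is called

- *$b$-prepared* if $\|x\|_\infty\le n/2-b/2$, $\ \varphi_x\le\varphi_{z_b}+\varepsilon a^2/2$ on $\mathbb R$, and $\varphi_x\ge\varphi_{z_b}-\varepsilon a^2/2$ on $I_b$;
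- *$b$-balanced* if $\|x\|_\infty\le n/2-0.4b$ and $|\varphi_x-\varphi_{z_b}|\le\varepsilon a^2$ on $\mathbb R$.

Taking a second difference of $\varphi_x$ with step $2u$ shows that a $b$-balanced vector satisfies
$$\#\{i:|x_i-y|\le u\}=O(u)\qquad(u\ge b,\ y\in\mathbb R).\tag{4}$$

#### 5.2.3 Four Lemmas and the Proof of Theorem 1

Put $c_*=n(n+1)/12$.

**Lemma 1.** *There are an absolute constant $c_0>0$, independent of $\varepsilon$, and a $b_0$-prepared vector $x^0$ with the following properties. The modulus $|\hat x^0|$ is constant on $\Xi$, and $\hat x^0(n/2)^2=c_*$ if $n$ is even. Whenever $\|x-x^0\|_\infty\le5w_0$, the function $s$ associated with $x$ satisfies*

*(R1) $\sum_{j\in F}s(j)^2=O(L^{-35})$ for every set $F$ with $|F|\le6w_0$;*

*(R2) $s(j)^2\ge c_0/n$ for at least $2n/3$ values of $j$.*

**Lemma 2.** *Let $Y\in\Pi(v)$, $\|v\|_\infty+\|\zeta\|_\infty\le n$ and $D=\|v\|_2^2-\|Y\|_2^2$. The smallest face of $\Pi(v)$ containing $Y$ has a vertex $v'$ with*
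$$\max_t|q_t(v'+\zeta)-q_t(Y+\zeta)|=O(D+n\sqrt{DL}).$$

**Lemma 3.** *If $x$ is $b$-prepared and $\|x-x^0\|_\infty\le3w_0$, there is a $b$-balanced $x'$ with $\|x'-x\|_\infty\le2w$ and $\max_t|q_t(x')-q_t(x)|=O(n^{3/2}L^4)$.*

**Lemma 4.** *If $x$ is $b$-balanced, $b\ge2L^4$ and $\|x-x^0\|_\infty\le3w_0$, there is a $(b/2)$-prepared $x'$ with $\|x'-x\|_\infty\le b$ and $\max_t|q_t(x')-q_t(x)|=O(n^{3/2}L^3)$.*

**Proof of Theorem 1.** Start from $x^0$ and apply Lemmas 3 and 4 alternately. The total displacement is at most $2w_0+O(b_0)\le3w_0$, so their hypotheses continue to hold. After $O(L)$ steps we reach a $b$-balanced vector $x$ with $b<2L^4$ and
$$q_t(x)-q_t(x^0)=O(n^{3/2}L^5).$$

For $d\le0.4b$ we have $\varphi_x(y)=ny_+\le\varphi_\ell(y)$. For $d\ge0.4b$, (3) gives $\varphi_\ell-\varphi_{z_b}\ge a^2-O(1)$, so again $\varphi_x\le\varphi_\ell$. Thus $x\in\Pi(\ell)$, and
$$\|\ell\|_2^2-\|x\|_2^2=2\int(\varphi_\ell-\varphi_x)=O(na^2+b^3)=O(nL^6).$$
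Lemma 2 now gives a permutation $f$ of $\ell$ with $q_t(f)-q_t(x^0)=O(n^{3/2}L^5)$.

The value $q_t(x^0)$ does not depend on the common modulus of $\hat x^0$ on $\Xi$. We may therefore compute it with $|\hat x^0(\xi)|^2=c_*$ at every nonzero frequency. For $t\ne0$ this gives $q_t(x^0)=-c_*-\kappa_t(n-1)c_*$. Since $\|f\|_2^2=(n-1)c_*$,
$$\sum_jf_jf_{j+t}=-c_*+O(n^{3/2}L^5).$$
Take $\pi(j)=f_j+(n+1)/2$ and note that $2nc_*=n^2(n+1)/6$. ∎

### 5.3 Details on the Random Walks

We record three tools.

*Concentration.* A continuous martingale $M$ starting at zero satisfies
$$\Pr\big(\sup|M|\ge10\sqrt{uL},\ \langle M\rangle_\infty\le u\big)\le2n^{-50}\qquad(u>0).\tag{5}$$
This is the usual exponential martingale inequality.

*Block constraints.* Given $x$ and a scale $b$, put $B=\min(n,\lfloor a^2/L^5\rfloor)$. Sort the indices by the values $x_i$, and cut them into $r+1$ consecutive blocks with sizes in $[B,2B)$. Then
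$$B\to\infty,\qquad ra^2=O(nL^5),\qquad r=0\ \text{ if }b=b_0.\tag{6}$$
Let $V$ be the space of vectors with sum zero on every block. It has codimension $r$ in $\mathbf 1^\perp$. Write $P_V$ for the orthogonal projection onto $V$. The set $J_y=\{i:x_i<y\}$ splits at most one block, so
$$\|P_V\mathbf 1_{J_y}\|_2^2\le2B.\tag{7}$$

For a covariance $\Sigma$ with range in $\mathbf 1^\perp$, put $\Sigma^V=\Sigma^{1/2}R\Sigma^{1/2}$, where $R$ projects orthogonally onto $\{u:\Sigma^{1/2}u\in V\}$. The range of $\Sigma^V$ lies in both $V$ and the range of $\Sigma$, and
$$0\preceq\Sigma^V\preceq\Sigma,\qquad\operatorname{tr}(\Sigma-\Sigma^V)\le r\|\Sigma\|.\tag{8}$$

*Time discretization.* The coefficients of each walk are recomputed on a fine time grid, and also whenever a walk in $\Pi(v)$ enters a smaller face. They are held constant in between, so the processes are well defined.

The first identity in (2) then holds at the last update time $\tau^-$. This adds to $q_t$ a martingale error with integrand $2\Lambda_t(x(\tau)-x(\tau^-))$. For fixed $n$, its variance tends to zero with the mesh. We choose the mesh so that these errors are at most 1 for all $t$, with probability $1-o(1)$. No other estimate depends on the mesh.

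**Proof of Lemma 2.** Starting from $Y$, run standard Brownian motion in the smallest face containing the current point, until a vertex is reached. Let $m(\tau)$ be the dimension of that face and $\Theta=\int m(\tau)\,d\tau$. Itô's formula for the squared norm gives $\mathbb E\Theta=D$. Hence $\Theta\le2D$ with probability at least $1/2$.

The total drift of $q_t(\cdot+\zeta)$ is at most $2\Theta$ in absolute value. Its gradient has entries $O(n)$, and at most $2m(\tau)$ coordinates move at time $\tau$. Its quadratic variation is therefore $O(n^2\Theta)$. Apply (5) for each $t$. ∎

**Proof of Lemma 3.** *Step 1: the target.* Put $z=z(b,(1+\varepsilon/2)a^2)$. Then $\varphi_{z_b}-\varepsilon a^2/2\le\varphi_z\le\varphi_{z_b}$, with equality on the left on $I_b$.

The function $\max(\varphi_x,\varphi_z)$ is convex and piecewise linear with integer slopes. It equals $ny_+$ for $|y|\ge n/2-b/2$. It is therefore $\varphi_v$ for a vector $v$ with sum zero, and
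$$x\in\Pi(v),\quad\|v\|_\infty\le n/2-b/2,\quad|\varphi_v-\varphi_{z_b}|\le\varepsilon a^2/2,\quad\varphi_v=\varphi_x\text{ on }I_b.\tag{9}$$

Let $\mathcal F$ be the smallest face of $\Pi(v)$ containing $x$. Write $x$ as a convex combination, with positive weights, of all vertices $v'$ of $\mathcal F$. For $y\in I_b$, the last identity in (9) forces equality in Jensen's inequality for each term $(y-x_i)_+$. Thus every such vertex satisfies
$$v_i'\le y\ \text{ if }x_i\le y,\qquad v_i'\ge y\ \text{ if }x_i\ge y\qquad(y\in I_b).\tag{10}$$

It follows that only the coordinates in $F=\{i:x_i\notin I_b\}$ vary on $\mathcal F$, each within an interval of length $w$. It also follows that $\sum_{i\in J_y}v_i'=|J_y|y-\varphi_v(y)$ is the same for all vertices when $y\in I_b$.

At most $\varphi_x(-n/2+2w)/w\le3w$ coordinates of $x$ lie below $I_b$. The upper end is symmetric, so $|F|\le6w$.

*Step 2: two coupled walks.* Start $Y(\tau)$ and $x(\tau)$ at $x$, and compute $P$ and $\eta_\xi$ at $x(\tau)$. Let $m(\tau)$ be the dimension of the smallest face containing $Y(\tau)$. Let $\Gamma$ project orthogonally onto the space of directions $u$ of this face for which $Pu\in V$. Then $\operatorname{tr}\Gamma\ge m(\tau)-r$.

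Since $\Gamma$ is supported on $F$, we have $\eta_\xi^T\Gamma\eta_\xi\le2|F|/n$. Hence
$$\Sigma=\sum_{\xi\in\Xi}\big(8|F|/n-4\eta_\xi^T\Gamma\eta_\xi\big)\eta_\xi\eta_\xi^T$$
is positive semidefinite and has norm $O(L^{-35})$. Moreover, $4P\Gamma P+\Sigma$ is neutral. With independent standard Brownian motions $W,W'$, run
$$dY=\Gamma\,dW,\qquad dx=2P\Gamma\,dW+(\Sigma^V)^{1/2}dW'$$
until time $T=8w^2L$. The walk $Y$ stays in $\mathcal F$. The increments of $x(\tau)$ lie in $V$ and in the range of $P$, and their covariance rate has norm at most 5.

By (6), $rw^2=O(nL^7)$. By (2) and (8), with probability $1-o(1)$,
$$\max_t|q_t(x(T))-q_t(x)|=O(rT+1)=O(nL^8).\tag{11}$$

Put $\zeta(\tau)=x(\tau)-Y(\tau)$. As long as $\|\zeta\|_\infty\le w$, property (R1) applies to $x(\tau)$. By (1), the quadratic variation of each $\zeta_i$ then grows at rate
$$O\Big(\sum_{j\in F}s(i+j)^2+\frac1n+\|\Sigma\|\Big)=O(L^{-35}).$$
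Apply (5) to $\zeta$ stopped when $\|\zeta\|_\infty=w$. Apply it also, using (7), to the at most $n+1$ distinct sets $J_y$. With probability $1-o(1)$,
$$\|\zeta(T)\|_\infty\le wL^{-16},\qquad\max_y|\langle\mathbf 1_{J_y},x(T)-x\rangle|=O(\sqrt B\,wL)=o(a^2).\tag{12}$$
The last estimate uses $B\le a^2/L^5$ when $b<b_0$, and $B\le n$ when $b=b_0$.

*Step 3: rounding.* Let $D(\tau)=\|v\|_2^2-\|Y(\tau)\|_2^2$. This is the total variance of a random vertex with mean $Y(\tau)$, so $D(\tau)\le2m(\tau)w^2$. Therefore
$$\frac d{d\tau}\mathbb ED=-\mathbb E\operatorname{tr}\Gamma\le r-\frac{\mathbb ED}{2w^2}.$$
As $D(0)\le n^3$, we obtain $\mathbb ED(T)\le2rw^2+1=O(nL^7)$.

Fix an outcome satisfying (11), (12) and $D(T)=O(nL^7)$. Apply Lemma 2 to $Y(T)$ and $\zeta=\zeta(T)$, and set $x'=v'+\zeta$. The required bounds on $q_t(x')-q_t(x)$, $\|x'-x\|_\infty$ and $\|x'\|_\infty$ follow.

It remains to bound $\varphi_{x'}$. Note that $w\|\zeta\|_\infty=o(a^2)$, because $w\le aL^6$. Let $J$ be any set with $\{i:v_i'<y\}\subseteq J\subseteq\{i:v_i'\le y\}$. By (4), applied to $v$,
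$$\varphi_{x'}(y)-\varphi_v(y)=-\sum_{i\in J}\zeta_i+O(w\|\zeta\|_\infty).$$

If $y\in I_b$, then (10) allows $J=J_y$. Step 1 gives $\langle\mathbf 1_J,Y(T)-x\rangle=0$, so the sum is $o(a^2)$ by (12). If $y\notin I_b$, then $J$ or its complement lies in $F$. As $\zeta$ has sum zero, the sum is then $O(w\|\zeta\|_\infty)$. Thus $\varphi_{x'}=\varphi_v+o(a^2)$, and $x'$ is $b$-balanced by (9). ∎

**Proof of Lemma 4.** Let $G_h$ be the centered normal density with variance $h$. Put
$$E=\varphi_x-\varphi_{z_b},\qquad\lambda=-2E*G_{\sqrt\varepsilon a^2},\qquad\sigma_i=\tfrac32a^2+\lambda(x_i).$$
The function $E$ has compact support and $|E|\le\varepsilon a^2$. Hence
$$|\lambda|\le2\varepsilon a^2,\qquad|\lambda'|=O(\varepsilon^{3/4}a),\qquad|\lambda''|=O(\varepsilon^{1/2}).\tag{13}$$
We shall diffuse coordinate $i$ with variance close to $\sigma_i$. The term $\lambda$ is chosen to cancel the current error $E$.

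*Step 1: a neutral covariance with the required diagonal.* Consider any point within sup-distance $b$ of $x$. For $\mu\in\mathbb R^n$ with mean $\bar\mu$, define at that point
$$N(\mu)=P\operatorname{diag}(\mu)P-\sum_{\xi\in\Xi}\beta_\xi\eta_\xi\eta_\xi^T,\qquad\beta_\xi=\eta_\xi^T\operatorname{diag}(\mu)\eta_\xi-\bar\mu .$$
Then $\eta_\xi^TN(\mu)\eta_\xi=\bar\mu$ for every $\xi$, and $N(\mathbf 1)=P$.

Since $|\beta_\xi|\le|\hat\mu(2\xi)|/\sqrt n$, Parseval's identity gives $\sum\beta_\xi^2\le\|\mu\|_\infty^2$. Hence $\|N(\mu)\|\le2\|\mu\|_\infty$, and the subtracted sum has diagonal entries $O(\|\mu\|_\infty/\sqrt n)$. Also $\|s\|_\infty=o(1)$ by (R1). So (1) yields
$$N(\mu)_{ii}=\tfrac14\big((I+Q)\mu\big)_i+o(\|\mu\|_\infty),\qquad Q_{ij}=s(i+j)^2/\|s\|_2^2.$$

The matrix $Q$ is doubly stochastic. By (R2), any two of its rows are both at least $c_0/n$ in at least $n/3$ positions. Thus $Q$ contracts $\max_i\mu_i-\min_i\mu_i$ by a factor $1-c_0/3$. The Neumann series on vectors of mean zero shows that $(I+Q)^{-1}$ has bounded norm on $\ell^\infty$.

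Take $\mu=4(I+Q)^{-1}\sigma$. Then $\|\mu-3a^2\mathbf 1\|_\infty=O(\varepsilon a^2)$. For small $\varepsilon$, the matrix $\Sigma=N(\mu)$ is therefore positive semidefinite and neutral, with
$$\|\Sigma\|\le4a^2,\qquad\Sigma_{ii}=\sigma_i+o(a^2).$$

*Step 2: the walk.* Let $\Delta$ be the diagonal part of $\Sigma-\Sigma^V$. By (6) and (8), $\operatorname{tr}\Delta=O(nL^5)$. For $0\le\tau\le1$, run
$$dx=(\Sigma^V)^{1/2}dW+P_V\Delta^{1/2}dW'$$
from $x$, stopping if a coordinate moves by $b/100$. Put $x'=x(1)$.

The increments lie in $V$, and the covariance rate has norm at most $8a^2$. We have $(P_V\Delta P_V)_{ii}=\Delta_{ii}+O(a^2/B)$. So the variance rate of coordinate $i$ lies in $[\sigma_i-\rho,\sigma_i+\rho]$ for a deterministic $\rho=o(a^2)$. As $a\sqrt L=o(b)$, (5) shows that with probability $1-o(1)$ the walk is not stopped.

By (2), the drift of $q_t$ is $O(nL^5)$. Apart from the discretization error, only $W'$ contributes to its martingale part. Since $\|P_V\Lambda_tx(\tau)\|_\infty=O(n)$, this part has quadratic variation $O(n^3L^5)$. With probability $1-o(1)$, every $q_t$ therefore changes by $O(n^{3/2}L^3)$.

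*Step 3: concentration of $\varphi_{x'}$.* Let $\Psi(u,h)=\int(u-u')_+G_h(u')\,du'$, so that $2\partial_h\Psi=\partial_u^2\Psi=G_h$. By Itô's formula,
$$\sum_i\Psi\big(y-x_i(\tau),(1-\tau)(\sigma_i\pm\rho)\big)$$
has nonpositive drift for the plus sign and nonnegative drift for the minus sign, up to the stopping time.

In its martingale part, the coefficient of $-dx_i$ lies in $[0,1]$. If $|x_i-y|>b$, this coefficient differs from $\mathbf 1_{J_y}(i)$ by at most $n^{-10}$. By (4) and (7), the quadratic variation is $O(a^2(b+B))$. Furthermore $a\sqrt{(b+B)L}=o(a^2)$, because $a\ge L^3$.

Apply (5) on a grid of mesh $1/n$ in $[-n,n]$. The functions involved are $n$-Lipschitz in $y$. So with probability $1-o(1)$, for all $|y|\le n$,
$$\sum_i\Psi(y-x_i,\sigma_i-\rho)-o(a^2)\le\varphi_{x'}(y)\le\sum_i\Psi(y-x_i,\sigma_i+\rho)+o(a^2).\tag{14}$$
Fix an outcome with all these properties.

*Step 4: cancellation of the error.* Fix $y$ and $h=\frac32a^2\pm\rho$. Put
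$$H(u)=\Psi(y-u,h+\lambda(u)),\qquad K(u)=H(u)-(y-u)_+.$$
Then $0\le K(u)\le O(a)\exp(-(u-y)^2/4a^2)$, and $K$ has total variation $O(a)$. We have
$$H''=\Psi_{uu}-2\Psi_{uh}\lambda'+\Psi_{hh}\lambda'^2+\Psi_h\lambda''.$$
The suprema of $|\Psi_h|$, $|\Psi_{uh}|$ and $|\Psi_{hh}|$ over variances in $[a^2,2a^2]$ have integrals $O(1)$, $O(a^{-1})$ and $O(a^{-2})$, respectively. With (13), this gives
$$\int|H''(u)-G_h(y-u)|\,du=O(\sqrt\varepsilon).$$
Taylor expansion in the variance gives
$$\int K=\frac h2+\frac12(\lambda*G_h)(y)+O(\varepsilon^2a^2)=\frac h2-(E*G_h)(y)+O(\varepsilon^{3/2}a^2).$$
The second equality uses $\|G_{h+\sqrt\varepsilon a^2}-G_h\|_1=O(\sqrt\varepsilon)$.

Integration by parts gives $\sum_iH(x_i)-\sum_iH(z_{b,i})=\int H''E$. The two terms $E*G_h$ now cancel, leaving
$$\sum_iH(x_i)=\varphi_{z_b}(y)+\tfrac34a^2+\mathcal R(y)+O(\varepsilon^{3/2}a^2),\tag{15}$$
where $\mathcal R(y)=\sum_iK(z_{b,i})-\int K$.

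The entries of $z_b$ consist of consecutive levels and two clusters of size $b$ at depth $b/2+o(b)$. The sum of $K$ over a full lattice of unit spacing is $\int K+O(a)$. There are four cases, in which we use (3).

- If $d\ge3b$, then $\mathcal R=O(a)$ and $\varphi_{z_{b/2}}-\varphi_{z_b}=\frac34a^2+O(1)$.
- If $3b/4\le d<3b$, then $\mathcal R\le O(a)$, because $K\ge0$ and the clusters contribute negligibly. Also $\varphi_{z_{b/2}}-\varphi_{z_b}\ge\frac34a^2-O(1)$.
- If $b/3\le d<3b/4$, then $\mathcal R=O(ab)=o(b^2)$, while $\varphi_{z_{b/2}}-\varphi_{z_b}\ge b^2/40$.
- If $d<b/3$, then $\varphi_{x'}(y)=ny_+\le\varphi_{z_{b/2}}(y)$, because $\|x'\|_\infty\le n/2-0.39b$.

Choose $\varepsilon$ so that the error term in (15) is at most $\varepsilon a^2/16$. By (14), $\varphi_{x'}\le\varphi_{z_{b/2}}+\varepsilon a^2/8$ everywhere. Likewise $\varphi_{x'}\ge\varphi_{z_{b/2}}-\varepsilon a^2/8$ on $I_{b/2}=\{y:d\ge3b\}$. Thus $x'$ is $(b/2)$-prepared. ∎

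### 5.4 Details on the Starting Vector

We use the following estimates of van der Corput for a smooth real function $f$ on an interval (Titchmarsh, 1986, Lemmas 4.2, 4.4 and 4.7, and Theorem 5.9).

(V1) If $f'$ is monotone with range $[\alpha,\alpha']$, then
$$\sum_\xi e(f(\xi))=\sum_{\alpha-1/2<m<\alpha'+1/2}\int e(f(\xi)-m\xi)\,d\xi+O(\log(\alpha'-\alpha+2)).$$

(V2) We have $\int e(f)=O((\min|f''|)^{-1/2})$. If $f'$ is monotone, then also $\int e(f)=O(1/\min|f'|)$.

(V3) If $\lambda\le|f''|\le K\lambda$ on an interval of length $H\ge1$, then $\sum e(f)=O(KH\lambda^{1/2}+\lambda^{-1/2})$.

**Proof of Lemma 1.** Put $b=b_0$, $a=b/L$ and $\beta=2b/n$.

*Step 1: an amplitude distribution.* Let $\omega_R$ be the probability measure on the disc of radius $R$ with density $(2\pi R)^{-1}(R^2-|p|^2)^{-1/2}$ at the point $p$. Its first coordinate is uniform on $[-R,R]$, by Archimedes' theorem.

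Take $R=1-2\beta$, and let $\gamma$ be uniform on the disc of radius $\beta$. The density of $\omega_R*\gamma$ is $O(\max(\beta,1-|p|)^{-1/2})$, so it is at most a constant times that of $\omega_1$. Therefore
$$\nu=\omega_1+8RL^{-2}(\omega_R-\omega_R*\gamma)$$
is a rotation-invariant probability measure.

Call $n\,\mathbb E(y-np_1/2)_+$ the *potential* of a planar probability measure. The first coordinate of $\gamma$ has variance $\beta^2/4$. For $d\ge3b$, convolution with $\gamma$ thus raises the quadratic potential of $\omega_R$ by $b^2/(8R)$. So the potential of $\nu$ equals
$$ny_++d^2/2-a^2\qquad(d\ge3b).\tag{16}$$

The annulus $|p|>1-12\beta$ has $\nu$-measure of order $\sqrt\beta$. The conditional mean of $|p|$ on it is $1-(4+o(1))\beta$. Indeed, both statements hold for $\omega_1$, and the perturbation has total variation $O(L^{-2}\sqrt\beta)$ on the annulus. Replace the radius on this annulus by its conditional mean.

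For a uniform angle $\theta$, the function $A\mapsto\mathbb E(u-A\cos\theta)_+$ is convex, so this replacement can only lower the potential. Its second derivative is $u^2/(\pi A^2\sqrt{A^2-u^2})$ for $A>|u|$. For $d\ge bL^5$, the decrease is therefore
$$O\big(n^2\cdot\sqrt\beta\cdot\beta^2\cdot(L^5\beta)^{-1/2}\big)=O(b^2L^{-5/2})=o(a^2).\tag{17}$$

Let $A_0$ be the nonincreasing quantile function of the new radius. Then $A_0\le1-3.5\beta$, and $A_0(z)\to\sqrt{1-z^2}$ locally uniformly on $(0,1)$.

Put $\vartheta=L^{-100}$. Take the function equal to $\max(A_0,\vartheta)$ on $[2\vartheta,1-2\vartheta]$ and to $\vartheta$ elsewhere. Convolve it with a fixed smooth probability density rescaled to $[-\vartheta,\vartheta]$. The result $A$ has the same limit as $A_0$, equals $\vartheta$ on $[0,\vartheta]\cup[1-\vartheta,1]$, and satisfies
$$\vartheta\le A\le1-3.5\beta,\qquad|A'|=O(1/\vartheta),\qquad\int_0^1|A-A_0|=O(\vartheta).$$

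*Step 2: a flat vector with envelope $A$.* Put
$$M=\int_0^1A^2=\tfrac23+o(1),\qquad\Omega(z)=\frac1{2M}\int_0^zA^2,\qquad\Theta(z)=\int_0^z\Omega .$$
Let $Z:[0,1/2]\to[0,1]$ be the inverse of $\Omega$, and let $\Phi(u)=\int_0^uZ$. Define a real vector $x^0$ by $\hat x^0(0)=0$ and
$$\hat x^0(\xi)=r_0\,e(-n\Phi(\xi/n))\quad(\xi\in\Xi),\qquad r_0=\tfrac n2\sqrt{M/2}.$$
For even $n$, set $\hat x^0(n/2)=\sqrt{c_*}$.

For $k=1,2$ and $0\le j<n$, let $S_k(j)=\sum_{\xi\in\Xi}e(f(\xi))$, where $f(\xi)=j\xi/n-kn\Phi(\xi/n)$. If $s^0$ denotes the function $s$ at $x^0$, then
$$x_j^0=\frac{2r_0}{\sqrt n}\operatorname{Re}S_1(j)+O(\sqrt n),\qquad s^0(j)=\frac2n\operatorname{Re}S_2(j).$$
The derivatives of $f$ satisfy
$$f'=\frac jn-kZ,\qquad f''=-\frac{2kM}{nA(Z)^2}\le-\frac1n,\qquad|f'''|\le L^{O(1)}n^{-2}.$$
By (V1), $S_k(j)$ is a sum of $O(1)$ integrals $\int_0^{n/2}e(f(\xi)+m\xi)\,d\xi$, up to an error $O(1)$. Thus (V2) gives
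$$\|s^0\|_\infty=O(n^{-1/2}).\tag{18}$$

Suppose that $n^{2/3}\le j\le n-n^{2/3}$. The integrals with $m\notin\{0,\dots,k-1\}$ are $O(n^{1/3})$ by (V2). Each remaining integral has a stationary point where $Z=z_m:=(j/n+m)/k$. This point is more than $n^{0.6}$ from both endpoints.

Within distance $n^{0.6}$ of the stationary point, replacing the phase by its quadratic Taylor polynomial costs $n^{0.4}L^{O(1)}$. By (V2), the rest of the integral and the tails of the Fresnel integral are $O(n^{0.4})$. Therefore
$$S_k(j)=\sqrt{\frac n{2kM}}\sum_{m=0}^{k-1}A(z_m)\,e\big(kn\Theta(z_m)-\tfrac18\big)+O(n^{0.41}).\tag{19}$$

For the remaining $j$ and $k=1$, we have $|f'+m|\ge\vartheta/2$ wherever $Z\in[\vartheta,1-\vartheta]$. Elsewhere $|f''|\ge1/(n\vartheta^2)$. So $S_1(j)=O(\vartheta\sqrt n)$. It follows that, for all $j$,
$$2x_j^0/n=A(j/n)\cos\big(2\pi n\Theta(j/n)-\pi/4\big)+O(\vartheta).\tag{20}$$
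In particular, $\|x^0\|_\infty\le n/2-3b$.

Split the indices into intervals of length of order $n^{3/4}$. On each interval, $A(j/n)$ varies by $O(n^{-1/5})$. The second derivative of $n\Theta(j/n)$ in $j$ lies between $\vartheta^2/(2n)$ and $1/n$. Apply (V3) to the first $n^{1/4}$ multiples of this phase. The Erdős–Turán inequality then shows that the phase has discrepancy $O(n^{-1/5})$ modulo one on each interval.

By (20), $\varphi_{x^0}$ therefore differs from the potential of the modified measure in Step 1 by $O(n^2\vartheta)=o(a^2)$. For $d<3b$ we have $\varphi_{x^0}(y)=ny_+\le\varphi_{z_b}(y)$. Together with (3), (16) and (17), this shows that $x^0$ is $b_0$-prepared.

*Step 3: properties (R1) and (R2).* By (19), for all but $o(n)$ indices,
$$\sqrt{nM}\,s^0(j)=A(z)\cos\alpha_0+A(z+\tfrac12)\cos\alpha_1+o(1),$$
where $z=j/(2n)$ and $\alpha_m=4\pi n\Theta(z+m/2)-\pi/4$.

Fix integers $(h_0,h_1)\ne(0,0)$. Multiplied by $n$, the second derivative of $h_0\alpha_0+h_1\alpha_1$ in $j$ converges locally uniformly to a nonzero constant times
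$$h_0(1-z^2)+h_1\big(1-(z+\tfrac12)^2\big).$$
This polynomial is not identically zero. Apply (V3) away from its roots and from the endpoints of $(0,1/2)$. Weyl's criterion shows that $(z,\alpha_0,\alpha_1)$ becomes uniformly distributed on $[0,1/2]\times(\mathbb R/2\pi\mathbb Z)^2$.

The empirical distribution of $\sqrt n\,s^0(j)$ thus converges to a fixed law with no atom at zero. Hence, for an absolute $c_0>0$, we have $s^0(j)^2\ge4c_0/n$ for at least $3n/4$ indices.

Finally, let $\|x-x^0\|_\infty\le5w_0$. At each $\xi\in\Xi$, the unit phases of $\hat x$ and $\hat x^0$ differ by at most $2|\hat x(\xi)-\hat x^0(\xi)|/r_0$. Parseval's identity gives
$$\|s-s^0\|_2=O(w_0/r_0)=O(L^{-35}).$$
With (18), this proves (R1). It also shows that $|s(j)-s^0(j)|>\sqrt{c_0/n}$ for only $o(n)$ indices, which proves (R2). ∎
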